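# Online Robust Planning at Polynomial Cost: A Multilevel Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

An online planner for a robust Markov decision process must use an inaccurate simulator to choose an action that is good under every nearby transition model. For total variation uncertainty of radius $\rho$, Robust Sparse Sampling does this at a cost independent of the state space. Its guarantee requires $\exp(\Theta(\log^2(1/\epsilon)))$ simulator calls for accuracy $\epsilon$, diverges as $\rho\to0$, and assumes a fail-state. We introduce *Multilevel Robust Sampling* (MRS), which attains the same accuracy with polynomially many calls, for every $\rho\in[0,1)$ and without a fail-state. We also prove a lower bound for all planners. With $K\ge2$ actions and discount $\gamma$, the two bounds show that the optimal exponent of $1/\epsilon$ is
$$\max\left\{2,\ \frac{\ln\big(K/(1-\rho)\big)}{\ln\big(1/(\gamma(1-\rho))\big)}\right\}$$
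up to a universally bounded factor, which tends to one as $K/(1-\rho)\to\infty$. The method also covers $\chi^2$, Rényi and CVaR uncertainty sets, and we determine exactly which $\phi$-divergence balls admit polynomial planning.

## 1 Introduction

When a Markov decision process (MDP) is too large to solve, an agent can instead simulate ahead from its current state and compute only its next action. Sparse Sampling (Kearns, Mansour, and Ng 2002) showed that the cost of doing so need not depend on the number of states.

A simulator, however, rarely matches the real system. Robust MDPs (RMDPs) account for the mismatch by scoring each policy against the least favorable model in an uncertainty set (Iyengar 2005; Nilim and El Ghaoui 2005). Shazman et al. (2025) brought state-independent guarantees to this setting with Robust Sparse Sampling (RSS). Their planner draws at least order $(\epsilon\rho)^{-2}$ successors per action throughout a tree of depth about $\log_\gamma\epsilon$, so its cost grows faster than every power of $1/\epsilon$.

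We show that both the width and the depth can be reduced. The amortized number of successors per action can be $O(1/(1-\rho))$, independently of $\epsilon$, and the depth is governed by $\gamma(1-\rho)$ in place of $\gamma$. A lower bound shows that both quantities are intrinsic to the problem.

### 1.1 Contributions

- **A polynomial planner.** To our knowledge, MRS is the first online planner for these RMDPs whose cost is both independent of the state space and polynomial in $1/\epsilon$. It needs no fail-state (Theorem 1).
- **A matching lower bound.** We determine the optimal exponent up to a universal factor for all $K,\gamma,\rho$. The factor tends to one as $K/(1-\rho)$ grows (Theorem 2 and Corollary 1).
- **A classification of uncertainty sets.** A $\phi$-divergence ball admits polynomial planning if and only if $\phi(t)\ge t^\alpha$ for some $\alpha>1$ and all large $t$. Kullback–Leibler (KL) balls require exponentially many calls (Theorem 3).

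### 1.2 Related Work

The closest result is Theorem 1 of Shazman et al. (2025), recalled in Section 2.3. Dam et al. (2025) analyze a robust tree search with root error $O(n^{-1/2})$ after $n$ rollouts, but their constants may depend on the number of states. Massas and Indelman (2026) give deterministic certificates for finite RMDPs, which tighten as the sampled support grows. Pariente and Indelman (2026) extend sparse sampling to iterated conditional value-at-risk (CVaR). These works do not provide a state-independent polynomial bound for the discounted problem.

For *nominal* MDPs, Beck et al. (2023) obtained polynomial cost by recursive multilevel Monte Carlo. Belomestny (2026) showed that the exponent is of order $1/(1-\gamma)$ for two actions in high dimension. His upper bound pays a constant factor per step while keeping the accuracy exponent fixed, and our recursion uses the same accounting. Both estimators rely on the backup being linear in the successor distribution, which fails for RMDPs.

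For a single robust expectation, Duchi and Namkoong (2021) found the estimation rates for Rényi-type balls, and Li (2026) related sample complexity to the growth of $\phi$. Theorem 3 treats backups nested to unbounded depth. The shortening of the horizon under total variation uncertainty appears in the tabular analyses of Shi et al. (2023) and, when the minimal value is zero, Lu et al. (2024).

## 2 Preliminaries

### 2.1 Robust Markov Decision Process (RMDP)

The model consists of a measurable state space $\mathcal S$, a set of $K\ge2$ actions, rewards $r(s,a)\in[0,1]$, a discount $\gamma\in(0,1)$, and a simulator kernel $P^o$. The uncertainty set is a product $\mathcal P=\bigotimes_{s,a}\mathcal P_{s,a}$. Our main case is the total variation (TV) ball
$$\mathcal P_{s,a}=\{P:\tfrac12\|P-P^o_{s,a}\|_1\le\rho\},\qquad \rho\in[0,1).$$

We also consider *$\phi$-balls*
$$\mathcal P_{s,a}=\{P\ll P^o_{s,a}:\ \mathbb E_{P^o_{s,a}}\phi(dP/dP^o_{s,a})\le\rho\},\qquad\rho>0,$$
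where $\phi:[0,\infty)\to[0,\infty]$ is convex, lower semicontinuous, finite near $1$, and satisfies $\phi(1)=0$. Unlike the TV ball, these sets require absolute continuity.

The *Rényi ball* of order $\alpha\in(1,\infty]$ and radius $\ln M>0$ is given by $\|dP/dP^o_{s,a}\|_\alpha\le M^{1/q}$, where $1/\alpha+1/q=1$. For finite $\alpha$, it is the $\phi$-ball with $\phi(t)=t^\alpha-1-\alpha(t-1)$ and $\rho=M^{\alpha-1}-1$. In particular, $\alpha=2$ gives the $\chi^2$ ball. For $\alpha=\infty$ it is the CVaR set, with $\phi=0$ on $[0,M]$ and $\phi=\infty$ beyond.

Let $V^{\pi,P}$ be the discounted value of policy $\pi$ under $P$. Put $V^\pi=\inf_{P\in\mathcal P}V^{\pi,P}$ and $V^*=\sup_\pi V^\pi$. The robust Bellman equation is
$$V^*(s)=\max_aQ^*(s,a),\qquad Q^*(s,a)=r(s,a)+\gamma\inf_{P\in\mathcal P_{s,a}}\mathbb E_PV^*.\tag{1}$$
For countable $\mathcal S$ this is a theorem of Iyengar (2005). On general spaces we assume it, with $V^*$ measurable, as the analysis of RSS does.

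A *simulator call* at $(s,a)$ returns $r(s,a)$ and a fresh sample from $P^o_{s,a}$. A *planner* receives a state, makes calls, and returns an action. Running it afresh at each step defines a stationary randomized policy $\pi$. The planner is *$\epsilon$-sound* if $V^\pi\ge V^*-\epsilon$ at every state of every RMDP with the given $K$, $\gamma$ and uncertainty ball.

Let $N^*(\epsilon)$ be the infimum, over $\epsilon$-sound planners, of the worst-case expected number of calls per decision. The *optimal exponent* is
$$p^*=\limsup_{\epsilon\to0}\frac{\ln N^*(\epsilon)}{\ln(1/\epsilon)}.$$

### 2.2 Quantile Form of the Robust Backup

For a bounded random variable $X$ with quantile function $F_X^{-1}$, define the *Lorenz curve* $L_X(u)=\int_0^uF_X^{-1}(v)\,dv$ and $\mathrm{CVaR}_u(X)=L_X(u)/u$. For $X\in[0,1]$, the dual formula of Rockafellar and Uryasev (2000) reads
$$L_X(u)=\max_{\eta\in[0,1]}\{u\eta-\mathbb E(\eta-X)_+\}.\tag{2}$$

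Given a set $\mathcal W$ of nonincreasing probability densities on $(0,1)$, put
$$\mathcal R(X)=\inf_{w\in\mathcal W}\int_0^1wF_X^{-1},\qquad g(u)=\sup_{w\in\mathcal W}\int_0^uw.$$
All our uncertainty sets have backups of the form
$$\inf_{P\in\mathcal P_{s,a}}\mathbb E_PV=\tau\,\mathcal R(V(s'))+(1-\tau)\inf_{\mathcal S}V,\qquad s'\sim P^o_{s,a}.\tag{3}$$
For TV, $\tau=1-\rho$ and $\mathcal W=\{\tau^{-1}\mathbf 1_{(0,\tau)}\}$, so $\mathcal R=\mathrm{CVaR}_\tau$. For a $\phi$-ball, $\tau=1$ and $\mathcal W$ consists of the nonincreasing densities with $\int\phi(w)\le\rho$. These identities are standard, and Proposition 1 proves them for completeness.

Throughout, $\beta=\gamma\tau$. Our upper bounds use the *width condition*
$$g(u)\le(Mu)^{1/q}\quad\text{for all }u\in(0,1],\qquad\text{where } M,q\ge1.\tag{4}$$
The TV ball satisfies it with $M=1/(1-\rho)$ and $q=1$. A Rényi ball satisfies it with its own $M$ and $q$, by Hölder's inequality.

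### 2.3 Robust Sparse Sampling (RSS)

RSS assumes an absorbing zero-reward state, so that the last term of (3) vanishes. It solves a sample average version of (2) with $C$ successors at each node of a tree of depth $H'$. Shazman et al. state accuracy $\epsilon$ for $H'=\lceil\log_\gamma(\epsilon/3)\rceil$ and $C=\widetilde\Theta\big(H'/(\epsilon\rho(1-\gamma))^2\big)$. As $\epsilon\to0$, the cost is
$$(KC)^{H'}=\exp\left((2+o(1))\frac{\ln^2(1/\epsilon)}{\ln(1/\gamma)}\right).$$

### 2.4 Multilevel Monte Carlo (MLMC)

Suppose $Y_0,Y_1,\dots,Y_J$ approximate $Y$ with increasing accuracy and cost. MLMC (Heinrich 2001; Giles 2008) estimates each term of
$$\mathbb Ef(Y_J)=\mathbb Ef(Y_0)+\sum_{l=1}^J\mathbb E[f(Y_l)-f(Y_{l-1})]$$
separately. The expensive differences are small, so they need few samples. Krumscheid and Nobile (2018) apply this idea uniformly over a threshold parameter to estimate CVaR. We use that approach inside each backup.

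## 3 Multilevel Robust Sampling (MRS)

### 3.1 Robust Action-Value Estimation via MLMC

The term $(1-\tau)\inf V$ in (3) is the same for every state and action. It therefore shifts all action values equally, and a planner never needs to know it. MRS estimates the normalized values
$$U_0=0,\qquad G_h(s,a)=(1-\beta)r(s,a)+\beta\,\mathcal R(U_{h-1}(s')),\qquad U_h(s)=\max_aG_h(s,a),\tag{5}$$
which lie in $[0,1]$.

Fix $p>\max\{2,q\}$. *Accuracy $\delta$* always means root-mean-square error at most $\delta$. Estimates of numbers in $[0,1]$ are clipped to that interval, and a request with $\delta\ge1$ returns $0$ at no cost. Every invocation uses fresh randomness.

**Knockout.** To estimate the maximum of several numbers at accuracy $\delta$, run a single-elimination tournament. In round $i$, pair the survivors, allowing one bye. Estimate each at accuracy $\delta/(4i(i+1))$, and keep the one with the larger estimate in each pair. Finally, estimate the winner at accuracy $\delta/2$. Minima are handled symmetrically. Tournaments of increasing precision go back to Feige et al. (1994).

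**Lorenz curve.** Suppose we can draw an object $\xi$ and then estimate a number $Y=y(\xi)\in[0,1]$ at any accuracy. For $\delta<1$, set
$$z=2^{-(p-2)/3},\qquad J=\lceil\log_2(2/\delta)\rceil,\qquad n_l=\left\lceil\left(\frac{24\cdot2^{-l}}{\delta(1-z)z^{J-l}}\right)^2\right\rceil.$$
For each $l=1,\dots,J$, draw $n_l$ independent objects. For the $i$-th, compute estimates $Y_{l,i}$ and $Y'_{l,i}$ at accuracies $2^{-l}$ and $2^{1-l}$. In particular, $Y'_{1,i}=0$. Return
$$\hat L(u)=\max_{\eta\in[0,1]}\{u\eta-\hat\Phi(\eta)\},\qquad \hat\Phi(\eta)=\eta+\sum_{l=1}^J\frac1{n_l}\sum_{i=1}^{n_l}\big[(\eta-Y_{l,i})_+-(\eta-Y'_{l,i})_+\big].\tag{6}$$

**Tails from minima.** Dividing a Lorenz estimate by a small $u$ would amplify its error. We avoid this by passing to a minimum of independent copies, a device also used to define risk measures by Cherny and Madan (2009).

For $j\ge0$, let $I_j=(2^{-j-1},2^{-j}]$ and $m=2^j$. Let $Y$ be the minimum of the values at $m$ independent successors. Estimate $Y$ by Knockout, and its Lorenz curve by (6). For $u\in I_j$, put
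$$\widehat{\mathrm{CVaR}}_u=\frac1{mu}\left[\psi(t_u)\hat L(t_u)-\int_0^{t_u}\psi'(t)\hat L(t)\,dt\right],\tag{7}$$
where $t_u=1-(1-u)^m$ and $\psi(t)=(1-t)^{1/m-1}$. For $m=1$, take $\psi\equiv1$.

**Combining the bands.** For overall accuracy $\delta$, define
$$y_j=\frac{2^j}M,\quad \omega_j=\min\{1,y_j^{-1/q}\},\quad \Sigma=\sum_{j\ge0}(y_j\omega_j^p)^{\frac1{p+1}},\quad \delta_j=\frac\delta\Sigma\Big(\frac{y_j}{\omega_j}\Big)^{\frac1{p+1}}.\tag{8}$$
On each of the finitely many bands with $\delta_j<1$, use (7) with Lorenz accuracy $\delta_j/9$. On the other bands, set $\widehat{\mathrm{CVaR}}_u=0$.

Take each $w\in\mathcal W$ right-continuous with $w(1)=0$, and let $\mu_w(du)=-u\,dw(u)$ on $(0,1]$. This is the CVaR mixture representation of Kusuoka (2001). Return
$$\hat{\mathcal R}=\inf_{w\in\mathcal W}\int\widehat{\mathrm{CVaR}}_u\,\mu_w(du).\tag{9}$$
For TV, $\mu_w$ is the point mass at $1-\rho$, so only one band has to be sampled.

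### 3.2 MRS Algorithm

Each recursive call carries its own accuracy in addition to its remaining depth.

> **Algorithm 1: Multilevel Robust Sampling**
>
> **Input:** state $s$ and tolerance $\epsilon\in(0,1)$.
>
> **Parameters:** $\lambda=\epsilon(1-\gamma)(1-\beta)/2$ and $H=\lceil\log_\beta\lambda\rceil$.
>
> **Output:** the action that wins the tournament in Value$(s,H,\lambda)$.
>
> **Value**$(s,h,\delta)$
> 1. If $h=0$ or $\delta\ge1$, return $0$.
> 2. Run Knockout for the maximum over actions at accuracy $\delta$, with estimators Action$(s,a,h,\cdot)$. Return its estimate.
>
> **Action**$(s,a,h,\delta)$
> 1. Make one call to read $r(s,a)$.
> 2. Compute $\hat{\mathcal R}$ by (6)–(9) at accuracy $\delta/\beta$. Draw successors $s'$ from $P^o_{s,a}$ and estimate their values by Value$(s',h-1,\cdot)$.
> 3. Return $(1-\beta)r(s,a)+\beta\hat{\mathcal R}$.

## 4 Theoretical Analysis of MRS

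Complete proofs of all statements appear in Appendix A.

### 4.1 Performance Guarantees

**Theorem 1.** *For each $p>2$ there is a constant $\kappa_p$, depending only on $p$ and of order $O((p-2)^{-3})$ for $p\le3$, with the following property. Consider any RMDP with TV radius $\rho\in[0,1)$ and any $\epsilon\in(0,1)$, and let*
$$\beta=\gamma(1-\rho),\qquad\lambda=\tfrac12\epsilon(1-\gamma)(1-\beta),\qquad H=\lceil\log_\beta\lambda\rceil.$$
*The policy $\pi$ of MRS satisfies $|V^\pi(s)-V^*(s)|\le\epsilon$ for all $s$. On every run, a decision uses at most*
$$\kappa_pK(H+1)\max\left\{\lambda^{-p},\ \left(\frac{\kappa_pK}{1-\rho}\right)^H\right\}$$
*simulator calls.*

With $p=3$, the width $C$ of RSS is replaced by a universal constant times $1/(1-\rho)$. For fixed $K$ and $\rho>0$, the bound is also jointly polynomial in $1/\epsilon$ and the horizon $1/(1-\gamma)$, because $\beta\le1-\rho$. The bound for RSS is exponential in that horizon.

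**Proof Sketch.** Suppose successor values can be estimated at every accuracy $\delta$ with $A\delta^{-p}$ calls. A minimum of $m$ values multiplies $A$ by $O(m)$, and estimating its Lorenz curve costs another constant factor. For $m$ of order $1/(1-\rho)$, formula (7) recovers the backup with bounded error amplification. Discounting contributes $\beta^p$, and the maximum over actions contributes $O(K)$. Each step thus multiplies $A$ by $O(K\beta^p/(1-\rho))$. After $H$ steps, the factor $\beta^{pH}$ cancels $\lambda^{-p}$.

### 4.2 Lower Bounds

**Theorem 2.** *For TV radius $\rho\in[0,1)$ and $\epsilon\le\beta/8$,*
$$N^*(\epsilon)\ge\frac12\max\left\{K,\ \frac K{32(1-\rho)}\right\}^{\lfloor\log_\beta(8\epsilon)\rfloor-1}.$$
*Moreover, $N^*(\epsilon)=\Omega(\epsilon^{-2})$ as $\epsilon\to0$. Both bounds hold on finite RMDPs with a fail-state, even if the planner may query arbitrary states.*

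**Proof Sketch.** If an action has at most $1/(1-\rho)$ equally likely successors, the adversary can discard all but the worst. The RMDP can therefore encode an AND–OR tree whose leaves are unknown rewards. A sound planner must evaluate this tree.

**Corollary 1.** *For TV uncertainty, let $B=K/(1-\rho)$ and $p_0=\max\{2,\ln B/\ln(1/\beta)\}$. There is a universal constant $c$ such that, for all $K\ge2$, $\gamma\in(0,1)$ and $\rho\in[0,1)$,*
$$\max\left\{2,\ p_0-1,\ \Big(1-\frac{\ln32}{\ln B}\Big)p_0\right\}\le p^*\le\Big(1+c\,\frac{\ln\ln(8B)}{\ln B}\Big)p_0.$$
*In particular, $p^*=\Theta(p_0)$ uniformly, and $p^*/p_0\to1$ as $B\to\infty$, uniformly in $\gamma$.*

### 4.3 Other Uncertainty Sets

**Theorem 3.** *Let $K\ge2$ and $\gamma\in(0,1)$.*

*(a) For a Rényi ball with parameters $M,q$ and any $p>\max\{2,q\}$,*
$$\max\left\{2,\ q,\ \frac{\ln\max\{K,KM/32\}}{\ln(1/\gamma)}\right\}\le p^*\le\max\left\{p,\ \frac{\ln(\kappa_{p,q}KM)}{\ln(1/\gamma)}\right\},$$
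*where $\kappa_{p,q}$ depends only on $p$ and $q$.*

*(b) For a $\phi$-ball, $p^*<\infty$ if and only if there is $\alpha>1$ such that $\phi(t)\ge t^\alpha$ for all large $t$. In that case MRS makes polynomially many calls.*

*(c) For the KL ball, $N^*(\epsilon)\ge\exp(\gamma\rho/(16\epsilon))$ for all sufficiently small $\epsilon$.*

### 4.4 Computational Complexity

Consider a TV backup that draws $n$ groups of successors. The function $\hat\Phi$ is piecewise linear with $O(n)$ breakpoints. Hence $\hat L$ is an upper envelope of $O(n)$ lines and can be computed in $O(n\log n)$ time. The integral in (7) has a closed form on each piece.

The remaining tournament work is proportional to the number of draws and reward reads. A decision with $N$ simulator calls therefore takes $O(N\log N)$ real operations, counting a real power as one operation.

## 5 Conclusions

Online planning under TV uncertainty has polynomial sample complexity on arbitrary state spaces. Its exponent is governed by the branching factor $K/(1-\rho)$ and the discount $\gamma(1-\rho)$. The choice of uncertainty set matters greatly: TV, $\chi^2$ and CVaR sets allow polynomial planning, whereas KL sets do not.

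**Limitations.** Our constants are large and we report no experiments, so we do not claim that MRS outperforms RSS at small budgets. When $K/(1-\rho)$ stays bounded, Corollary 1 determines the exponent only up to a constant factor. Like RSS, MRS requires rectangularity and a known radius.

## References

- Beck, C.; Jentzen, A.; Kleinberg, K.; and Kruse, T. 2023. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390.
- Belomestny, D. 2026. The cost of solving a discounted Bellman equation at one state. arXiv:2612.24076.
- Cherny, A.; and Madan, D. 2009. New measures for performance evaluation. *Review of Financial Studies* 22.
- Dam, T.; Panaganti, K.; Driss, B.; and Wierman, A. 2025. Online robust reinforcement learning through Monte-Carlo planning. *ICML*. arXiv:2609.18599.
- Duchi, J.; and Namkoong, H. 2021. Learning models with uniform performance via distributionally robust optimization. *Annals of Statistics* 49.
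- Feige, U.; Raghavan, P.; Peleg, D.; and Upfal, E. 1994. Computing with noisy information. *SIAM Journal on Computing* 23.
- Giles, M. 2008. Multilevel Monte Carlo path simulation. *Operations Research* 56.
- Heinrich, S. 2001. Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*.
- Iyengar, G. 2005. Robust dynamic programming. *Mathematics of Operations Research* 30.
- Kearns, M.; Mansour, Y.; and Ng, A. 2002. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49.
- Krumscheid, S.; and Nobile, F. 2018. Multilevel Monte Carlo approximation of functions. *SIAM/ASA Journal on Uncertainty Quantification* 6.
- Kusuoka, S. 2001. On law invariant coherent risk measures. *Advances in Mathematical Economics* 3.
- Li, Y. 2026. Sample average approximation for distributionally robust optimization with $\phi$-divergences. arXiv:2604.10855.
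- Lu, M.; Zhong, H.; Zhang, T.; and Blanchet, J. 2024. Distributionally robust reinforcement learning with interactive data collection: Fundamental hardness and near-optimal algorithms. arXiv:2404.03578.
- Massas, T.; and Indelman, V. 2026. Scalable robust MCTS with anytime deterministic optimality guarantees. arXiv:2610.15461.
- Nilim, A.; and El Ghaoui, L. 2005. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research* 53.
- Pariente, Y.; and Indelman, V. 2026. Online risk-averse planning in POMDPs using iterated CVaR value function. arXiv:2601.20554.
- Rockafellar, R. T.; and Uryasev, S. 2000. Optimization of conditional value-at-risk. *Journal of Risk* 2.
- Saks, M.; and Wigderson, A. 1986. Probabilistic Boolean decision trees and the complexity of evaluating game trees. *FOCS*.
- Santha, M. 1995. On the Monte Carlo Boolean decision tree complexity of read-once formulae. *Random Structures & Algorithms* 6.
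- Shazman, T.; Lev-Yehudi, I.; Benchetrit, R.; and Indelman, V. 2025. Online robust planning under model uncertainty: A sample-based approach. arXiv:2509.10162.
- Shi, L.; Li, G.; Wei, Y.; Chen, Y.; Geist, M.; and Chi, Y. 2023. The curious price of distributional robustness in reinforcement learning with a generative model. arXiv:2305.16589.

## Appendix A: Proofs

### A.1 From Action Gaps to Policy Value

**Proposition 1.** *Identity (3) holds for every bounded measurable $V$.*

*Proof.* Write $P^o=P^o_{s,a}$ and $X=V(s')$.

If $P$ lies in the TV ball, then $P\wedge P^o$ has mass at least $\tau$. Scale it to a measure $\nu$ of mass $\tau$. Since $\nu\le P$ and $\nu\le P^o$,
$$\mathbb E_PV\ge\int V\,d\nu+\rho\inf V\ge L_X(\tau)+\rho\inf V.$$
To approach equality, keep the lowest-valued mass $\tau$ of $P^o$, splitting ties proportionally, and move the rest to a state where $V$ is nearly minimal.

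For a $\phi$-ball, let $Z=dP/dP^o$ be feasible. Its nonincreasing rearrangement $w$ belongs to $\mathcal W$, and the Hardy–Littlewood rearrangement inequality gives $\mathbb E[ZX]\ge\int wF_X^{-1}$. Conversely, let $w\in\mathcal W$. On an enlarged probability space there is a uniform variable $T$ with $X=F_X^{-1}(T)$ almost surely. The density $Z=\mathbb E[w(T)\mid s']$ is feasible by Jensen's inequality, and $\mathbb E[ZX]=\int wF_X^{-1}$. ∎

The next lemma removes the fail-state assumption.

**Lemma 1.** *Suppose $\beta^H\le\lambda$ and $\mathbb E_{a\sim\pi(s)}[U_H(s)-G_H(s,a)]\le\lambda$ for all $s$. Then*
$$V^*-V^\pi\le\frac{2\lambda}{(1-\beta)(1-\gamma)}.$$

*Proof.* Let $c_0=\gamma(1-\tau)\inf V^*$, and define $U=(1-\beta)V^*-c_0$ and $G=(1-\beta)Q^*-c_0$. The functional $\mathcal R$ is monotone, positively homogeneous, and commutes with adding constants. By (1) and (3),
$$G(s,a)=(1-\beta)r(s,a)+\beta\mathcal R(U(s')),\qquad U(s)=\max_aG(s,a).$$
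Thus $U$ is the bounded fixed point of the operator iterated in (5). That operator is a monotone $\beta$-contraction in the supremum norm, and it preserves $[0,1]$-valued functions. Hence $0\le U\le1$, $U\le U_H+\beta^H$ and $G\ge G_H$. It follows that
$$\mathbb E_{a\sim\pi(s)}[V^*(s)-Q^*(s,a)]\le\Delta:=\frac{2\lambda}{1-\beta}.$$
For any $P\in\mathcal P$, equation (1) now gives
$$\mathbb E_{a\sim\pi(s)}\big[r(s,a)+\gamma\mathbb E_{P_{s,a}}V^*\big]\ge V^*(s)-\Delta.$$
Iterating yields $V^{\pi,P}\ge V^*-\Delta/(1-\gamma)$. Take the infimum over $P$. ∎

### A.2 The Cost of One Backup

Say that a number in $[0,1]$ has *price* $A$ if, for every $\delta>0$, its estimator attains accuracy $\delta$ using at most $A\delta^{-p}$ calls on every run. We write $\|\cdot\|_2$ for the root-mean-square norm.

**Lemma 2.** *Suppose $x_1,\dots,x_k$ each have price $A$. Knockout gives their maximum and their minimum price $c_pkA$, where*
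$$c_p=2^p+\sum_{i\ge1}2^{2-i}(4i(i+1))^p.$$
*The winner $I$ of the maximum tournament at accuracy $\delta<1$ satisfies $\|\max_jx_j-x_I\|_2\le\delta/2$.*

*Proof.* Let $x^{(i)}$ be the largest true value among the survivors entering round $i$. Condition on the earlier rounds, and fix a survivor with this value. If it advances, then $x^{(i+1)}=x^{(i)}$. Otherwise, $x^{(i)}-x^{(i+1)}$ is at most the sum of the two absolute errors in its match. Therefore
$$\|x^{(i)}-x^{(i+1)}\|_2\le\frac{\delta}{2i(i+1)}.$$
These bounds sum to at most $\delta/2$, and the final estimate adds at most $\delta/2$.

If round $i$ takes place, it has $\lceil k2^{1-i}\rceil\ge2$ entrants, hence at most $k2^{2-i}$. Summing their costs and that of the final estimate gives $c_pkA\delta^{-p}$. The minimum is symmetric. ∎

We next bound a multilevel correction uniformly in the dual variable. Put $f_\eta(x,y)=(\eta-x)_+-(\eta-y)_+$.

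**Lemma 3.** *For independent copies $(X_i,Y_i)$ of a pair $(X,Y)\in[0,1]^2$,*
$$\left\|\sup_{\eta\in[0,1]}\Big|\frac1n\sum_{i=1}^nf_\eta(X_i,Y_i)-\mathbb Ef_\eta(X,Y)\Big|\right\|_2\le\frac{4\|X-Y\|_2}{\sqrt n}.$$

*Proof.* By symmetrization, the left side is at most $\frac2n\big\|\sup_\eta|\sum_i\sigma_if_\eta(X_i,Y_i)|\big\|_2$, where the $\sigma_i$ are independent uniform signs. We have
$$f_\eta(x,y)=(y-x)\int_0^1\mathbf 1\{x+t(y-x)<\eta\}\,dt.$$
Fix the data and $t$, and order the indices by $X_i+t(Y_i-X_i)$. For every $\eta$, the sum
$$\sum_i\sigma_i(Y_i-X_i)\mathbf 1\{X_i+t(Y_i-X_i)<\eta\}$$
is a partial sum in that order. By Doob's maximal inequality, the supremum of its absolute value has $L^2(\sigma)$ norm at most $2(\sum_i(X_i-Y_i)^2)^{1/2}$. Integrate over $t$ by Minkowski's inequality, then square and average over the data. This bounds the symmetrized norm by $2\sqrt n\|X-Y\|_2$. ∎

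**Lemma 4.** *Suppose drawing $\xi$ takes at most $A$ calls, and $y(\xi)$ has price $A$ for every $\xi$. For $\delta<1$, estimator (6) satisfies $\|\sup_u|\hat L(u)-L_Y(u)|\|_2\le\delta$. It uses at most $d_pA\delta^{-p}$ calls, where*
$$d_p=3456\cdot4^{p-2}(1-z)^{-3}.$$

*Proof.* Let $\Phi(\eta)=\mathbb E(\eta-Y)_+$. We have $Y'_{1,i}=0$, and for $l\ge2$ the variable $Y'_{l,i}$ has the law of $Y_{l-1,1}$. The expectations in (6) therefore telescope to $\mathbb E\hat\Phi(\eta)=\mathbb E(\eta-Y_{J,1})_+$. This is within $2^{-J}\le\delta/2$ of $\Phi(\eta)$ for every $\eta$.

Since $\|Y_{l,i}-Y'_{l,i}\|_2\le3\cdot2^{-l}$, Lemma 3 gives
$$\Big\|\sup_\eta|\hat\Phi-\mathbb E\hat\Phi|\Big\|_2\le\sum_{l=1}^J\frac{12\cdot2^{-l}}{\sqrt{n_l}}\le\frac\delta2(1-z)\sum_{l=1}^Jz^{J-l}\le\frac\delta2.$$
By (2), $\sup_u|\hat L-L_Y|\le\sup_\eta|\hat\Phi-\Phi|$. This proves the error bound.

Because $2^{-J}>\delta/4$, the quantity rounded up in $n_l$ exceeds one, so rounding at most doubles it. A sample at level $l$ costs at most $3A2^{lp}$ calls. Using $2^{l(p-2)}=2^{J(p-2)}z^{3(J-l)}$, the total is at most
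$$\frac{3456A}{\delta^2(1-z)^2}\,2^{J(p-2)}\sum_{l=1}^Jz^{J-l}\le d_pA\delta^{-p}.\qquad∎$$

**Lemma 5.** *Assume (4) and $p>\max\{2,q\}$. Suppose $V(s')\in[0,1]$ has price $A\ge1$ for every $s'$, and let $X=V(s')$ with $s'\sim P^o_{s,a}$. Estimator (9) gives $\mathcal R(X)$ price $b_{p,q}MA$, where $b_{p,q}\ge1$ depends only on $p$ and $q$. For $p\le3$, $b_{p,1}=O((p-2)^{-3})$.*

*Proof.* **One band.** Let $m=2^j$, and let $Y$ be the minimum of $m$ independent copies of $X$. Then $F_Y=1-(1-F_X)^m$, so
$$F_X^{-1}(v)=F_Y^{-1}(1-(1-v)^m).$$
This identity also holds when $X$ has atoms. For $u\in I_j$, substitution and integration by parts give
$$L_X(u)=\frac1m\int_0^{t_u}\psi F_Y^{-1}=\frac1m\left[\psi(t_u)L_Y(t_u)-\int_0^{t_u}\psi'L_Y\right].$$
The function $\psi$ is nondecreasing, with $\psi(0)=1$. For $m\ge2$,
$$\psi(t_u)=(1-u)^{1-m}\le(1-1/m)^{1-m}<e,$$
and for $m=1$ we have $\psi\equiv1$. Since $mu>1/2$,
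$$E_j:=\sup_{u\in I_j}\big|\widehat{\mathrm{CVaR}}_u-\mathrm{CVaR}_u(X)\big|\le2(2e-1)\sup|\hat L-L_Y|\le9\sup|\hat L-L_Y|.$$

Drawing the $m$ successors takes $m\le c_pmA$ calls. Given them, $Y$ has price $c_pmA$ by Lemma 2. Lemma 4 therefore yields $\|E_j\|_2\le\delta_j$ using at most $9^pd_pc_p2^jA\delta_j^{-p}$ calls. Both bounds hold trivially on bands with $\delta_j\ge1$.

**All bands.** We have $w(v)=\int_{(v,1]}u^{-1}\mu_w(du)$. By Fubini's theorem, $\mu_w$ is a probability measure and
$$\int_0^1wF_X^{-1}=\int\mathrm{CVaR}_u(X)\,\mu_w(du),\qquad\int_0^tw=\int\min\{1,t/u\}\,\mu_w(du).$$
The second identity and (4) give $\mu_w(I_j)\le\min\{1,g(2^{-j})\}\le\omega_j$ for every $w\in\mathcal W$. The first then gives
$$|\hat{\mathcal R}-\mathcal R(X)|\le\sum_j\omega_jE_j.$$
The choices in (8) satisfy
$$\sum_j\omega_j\delta_j=\delta,\qquad\sum_j2^j\delta_j^{-p}=M\Sigma^{p+1}\delta^{-p}.$$
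Thus the estimator has accuracy $\delta$ and uses at most $9^pd_pc_p\Sigma^{p+1}MA\delta^{-p}$ calls.

Finally, $y_j\omega_j^p=\min\{y_j,y_j^{1-p/q}\}$. Splitting $\Sigma$ at $y_j=1$ gives two geometric series, so
$$\Sigma\le\Sigma_{p,q}:=\big(1-2^{-1/(p+1)}\big)^{-1}+\big(1-2^{-(p/q-1)/(p+1)}\big)^{-1}.$$
Take $b_{p,q}=9^pd_pc_p\Sigma_{p,q}^{p+1}$. For $q=1$ and $2<p\le3$, every factor is bounded except $d_p=O((p-2)^{-3})$. ∎

### A.3 The Upper Bound

We prove Theorem 1 in a form that also covers the other uncertainty sets. The TV statement is the case $q=1$, $M=1/(1-\rho)$ and $\kappa_p=\kappa_{p,1}$.

**Theorem 1 (general form).** *Assume (3), (4) and $p>\max\{2,q\}$, and put $\kappa_{p,q}=c_pb_{p,q}$. Then MRS is $\epsilon$-sound, and its number of calls per decision is at most*
$$\kappa_{p,q}K(H+1)\max\{\lambda^{-p},(\kappa_{p,q}KM)^H\}.$$
*Consequently,*
$$p^*\le\max\left\{p,\ \frac{\ln(\kappa_{p,q}KM)}{\ln(1/\beta)}\right\}.\tag{10}$$

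*Proof.* Every $U_0(s)$ has price $A_0=1$. Suppose every $U_{h-1}(s)$ has price $A_{h-1}\ge1$. The routine Action makes one call and requests a backup at accuracy $\delta/\beta$. By Lemma 5, $G_h(s,a)$ has price $1+b_{p,q}M\beta^pA_{h-1}$. By Lemma 2, $U_h(s)$ then has price
$$A_h=c_pK+\kappa_{p,q}KM\beta^pA_{h-1}.\tag{11}$$
Unrolling the recursion gives
$$A_H\le c_pK(H+1)\max\{1,(\kappa_{p,q}KM\beta^p)^H\}.$$
The root makes at most $A_H\lambda^{-p}$ calls, and $\beta^H\le\lambda$. This proves the cost bound.

By Lemma 2, the winning action has expected gap at most $\lambda/2$ with respect to $G_H$. Lemma 1 and the choice of $\lambda$ give $0\le V^*-V^\pi\le\epsilon$. Finally, $H=\ln(1/\epsilon)/\ln(1/\beta)+O(1)$ as $\epsilon\to0$, which gives (10). ∎

### A.4 The Lower Bounds

We need a query lower bound for AND–OR trees. The input distributions are those of Saks and Wigderson (1986), and bounded-error results of this kind are due to Santha (1995). We include a short proof of the version we use.

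Consider randomized algorithms that read a random number $N$ of input bits and output one bit. Call a pair of input distributions $(\nu_0,\nu_1)$ *$D$-hard* if every such algorithm satisfies
$$\mathrm{adv}:=|\mathbb P_1(\text{output }1)-\mathbb P_0(\text{output }1)|\le\frac{\min\{\mathbb E_0N,\mathbb E_1N\}}D.$$
The two point masses on a single bit are $1$-hard, because the two executions agree until that bit is read.

**Lemma 6.** *Suppose a Boolean function $f$ has a $D$-hard pair supported on $f^{-1}(0)$ and $f^{-1}(1)$, respectively. Then the OR of $k$ disjoint copies of $f$ has such a pair that is $(kD/4)$-hard. The same holds for their AND.*

*Proof.* By symmetry it suffices to treat OR. Under hypothesis $0$, draw all $k$ blocks independently from $\nu_0$. Under hypothesis $1$, draw one uniformly chosen block from $\nu_1$ instead.

Let $N_i$ count the reads in block $i$. An algorithm for that block alone can simulate the other blocks from $\nu_0$. Hence switching block $i$ to $\nu_1$ changes the output probability by at most $\mathbb E_0N_i/D$. Averaging over $i$, every algorithm satisfies
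$$\mathrm{adv}\le\frac{\mathbb E_0N}{kD}.\tag{12}$$

To obtain a bound in terms of $\mathbb E_1N$, put $t=kD/2$ and stop the algorithm before it exceeds $t$ reads. It then makes $N'=\min\{N,\lfloor t\rfloor\}$ reads. Apply (12) to the stopped algorithm that outputs $1$ with probability $N'/t$. This gives
$$\frac{\mathbb E_0N'-\mathbb E_1N'}t\le\frac{\mathbb E_0N'}{2t},\qquad\text{so}\qquad\mathbb E_0N'\le2\,\mathbb E_1N.$$

After flipping the output if necessary, assume that output $1$ is at least as likely under hypothesis $1$. Apply (12) to the stopped algorithm that outputs $1$ exactly when the original does so within $t$ reads. With Markov's inequality, we obtain
$$\mathrm{adv}\le\frac{\mathbb E_0N'}{2t}+\mathbb P_1(N>t)\le\frac{2\,\mathbb E_1N}t=\frac{4\,\mathbb E_1N}{kD}.\qquad∎$$

**From planning to testing.** All instances below are finite. They have a root $s_0$ and an absorbing zero-reward state $s_f$, so $\inf V^*=0$. At the root, action $1$ pays zero. Every other action pays $\theta$ and leads to $s_f$, so it has value $\theta$.

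By compactness, some kernel $P^*\in\mathcal P$ attains all the infima in (1). Then $Q^*$ is the optimal action-value function of the ordinary MDP with kernel $P^*$, and
$$V^\pi(s_0)\le V^{\pi,P^*}(s_0)\le\mathbb E_{a\sim\pi(s_0)}Q^*(s_0,a).$$
An $\epsilon$-sound planner must therefore choose action $1$ with probability at least $3/4$ when $Q^*(s_0,1)\ge\theta+4\epsilon$. It must do so with probability at most $1/4$ when $Q^*(s_0,1)\le\theta-4\epsilon$. It thus distinguishes the two cases with advantage at least $1/2$.

**Proof of Theorem 2.** We treat TV and Rényi balls together.

*The tree instance.* Let $m=\lfloor M\rfloor$ and $h=\lfloor\log_\beta(8\epsilon)\rfloor-1$. Action $1$ leads to the top of a tree of depth $h$. At each internal state, every action pays zero and leads uniformly to its own $m$ children. At each leaf, every action pays that leaf's unknown bit and leads to $s_f$. A simulator call reveals at most one bit.

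On $m$ equally likely values, $\mathcal R$ equals the minimum. For TV, this holds because $\tau\le1/m$. For a Rényi ball, it holds because $w=m\mathbf 1_{(0,1/m)}$ has $\|w\|_\alpha=m^{1/q}\le M^{1/q}$. By (3),
$$Q^*(s_0,1)=\beta^{h+1}f,$$
where $f$ is the Boolean formula with $h$ pairs of layers, alternating OR gates of fan-in $K$ and AND gates of fan-in $m$.

Set $\theta=\beta^{h+1}/2\ge4\epsilon$. A sound planner distinguishes $f=0$ from $f=1$ with advantage at least $1/2$. Applying Lemma 6 to each layer gives
$$N^*(\epsilon)\ge\tfrac12(Km/16)^h\ge\tfrac12(KM/32)^h.$$
We may instead take $m=1$. Then $f$ is a single OR of $K^h$ bits, and (12) gives $N^*(\epsilon)\ge K^h/2$.

*The coin instance.* Now let action $1$ lead to $s_f$ with probability $u$. Otherwise it leads to a state that pays $1$ and then moves to $s_f$. By (3),
$$Q^*(s_0,1)=\beta(1-g(u)).\tag{13}$$
By (4), we can fix $\underline u\in(0,3/4)$ with $g(\underline u)\le1/4$. Also $g(3/4)\ge3/4$, because the densities in $\mathcal W$ are nonincreasing.

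For small $\epsilon$, divide $[\underline u,3/4]$ into $n=\lfloor\beta/(16\epsilon)\rfloor$ equal intervals. On one of them, say $[u_0,u_1]$, the function $g$ increases by at least $1/(2n)\ge8\epsilon/\beta$. Let $\theta$ be the midpoint of the two corresponding values in (13).

Each call contributes KL divergence at most
$$\frac{(u_1-u_0)^2}{u_1(1-u_1)}\le\frac4{\underline u\,n^2}$$
between the two instances. By Pinsker's inequality, advantage $1/2$ requires total divergence at least $1/2$. The chain rule for adaptively stopped observations then gives $N^*(\epsilon)\ge\underline u\,n^2/8=\Omega(\epsilon^{-2})$. ∎

**Proof of Corollary 1.** For the upper bound, apply (10) with $p=2+1/\ln(8B)$, for which $\ln\kappa_p=O(\ln\ln(8B))$. For the lower bound, Theorem 2 gives
$$p^*\ge\max\left\{2,\ \frac{\ln K}{\ln(1/\beta)},\ \frac{\ln(B/32)}{\ln(1/\beta)}\right\}.$$
The claim follows because $\ln B-\ln K=\ln(1/(1-\rho))\le\ln(1/\beta)$. ∎

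### A.5 General $\phi$-Balls

The remaining lower bounds use a rare bad event, as do the one-step lower bounds of Duchi and Namkoong (2021).

**Lemma 7.** *Fix a $\phi$-ball and put $v=8\epsilon/\gamma$. For all sufficiently small $\epsilon$, every $t\ge1$ with $\phi(t)/t\le\rho/(2v)$ satisfies $N^*(\epsilon)\ge t/(2v)$.*

*Proof.* The function $\phi$ is continuous at $1$, so we may assume that $v<1$ and $\phi\le\rho/2$ on $[1-v,1]$. Put $u=v/t$. Let $w$ equal $t$ on $(0,u)$ and $(1-v)/(1-u)\in[1-v,1]$ elsewhere. This is a nonincreasing density, and
$$\int\phi(w)\le u\phi(t)+\rho/2\le\rho.$$
Hence $g(u)\ge v$.

By (13), the values of action $1$ in the coin instances with parameters $0$ and $u$ differ by at least $8\epsilon$. Let $\theta$ be their midpoint. Couple the two executions until the first call whose answers differ. Such a call occurs with probability at most $u\,\mathbb E_0N$. Advantage $1/2$ therefore requires $\mathbb E_0N\ge1/(2u)=t/(2v)$. ∎

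**Proof of Theorem 3.** (a) The upper bound is (10). The proof of Theorem 2 supplies every lower bound except $p^*\ge q$, which is needed only for finite $\alpha$. In that case $\phi(t)\le t^\alpha$ for $t\ge1$. Lemma 7 with $t=(\rho/(2v))^{1/(\alpha-1)}$ gives $N^*(\epsilon)=\Omega(\epsilon^{-q})$.

(b) Suppose $\phi(t)\ge t^\alpha$ for all $t\ge t_0\ge1$. Every $w\in\mathcal W$ then satisfies $\int w^\alpha\le t_0^\alpha+\rho$. Hölder's inequality gives (4) with $q=\alpha/(\alpha-1)$ and $M=(t_0^\alpha+\rho)^{q/\alpha}$, so the general form of Theorem 1 applies.

Otherwise, for each $\zeta>0$ there are arbitrarily large $t$ with $\phi(t)\le t^{1+\zeta}$. Choose $\epsilon$ so that $v=\rho t^{-\zeta}/2$. Along these values of $\epsilon$, Lemma 7 gives $N^*(\epsilon)=\Omega(\epsilon^{-1/\zeta})$. Since $\zeta$ is arbitrary, $p^*=\infty$.

(c) For KL, $\phi(t)=t\ln t-t+1\le t\ln t$ when $t\ge1$. Apply Lemma 7 with $t=\exp(\rho/(2v))$ and $v\le1/2$. ∎

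## Appendix B: Further Implementation Details

### MRS with State-Action Dependent $\rho$

Suppose the TV radius is a known measurable function $\rho(s,a)\in[\rho_{\min},1)$, and that a fail-state exists. Then $\inf V^*=0$. Put $\beta=\gamma(1-\rho_{\min})$ and $\beta_{s,a}=\gamma(1-\rho(s,a))$, and replace the action value in (5) by
$$G_h(s,a)=(1-\beta)r(s,a)+\beta_{s,a}\,\mathrm{CVaR}_{1-\rho(s,a)}(U_{h-1}(s')).$$
The routine Action now requests accuracy $\delta/\beta_{s,a}$ and uses $M=1/(1-\rho(s,a))$.

Lemma 1 holds with $c_0=0$, since the operator is still a monotone $\beta$-contraction that preserves $[0,1]$-valued functions. In (11), the factor $M\beta^p$ becomes
$$\gamma^p(1-\rho(s,a))^{p-1}\le\gamma^p(1-\rho_{\min})^{p-1}.$$
Theorem 1 therefore holds with $\rho_{\min}$ in place of $\rho$. This includes models that are exact in some regions and uncertain in others.
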